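\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vO}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol\mu}
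\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bvarphi}{\boldsymbol\varphi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bsigma}{\boldsymbol\sigma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\op}{\mathrm{p}}
\newcommand{\od}{\mathrm{d}}
\newcommand{\st}{\mathrm{s.t.}}

\title{Convergence of Lasserre's hierarchy: a short variational proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Tacchi states that the moment-SOS hierarchy of a generalized moment problem with ball constraints, bounded mass and a unique solution converges to that solution, with no duality gap at any level. The known proofs rest on Putinar's representation theorem, which is itself a special case of the statement. This note gives a short proof that assumes neither Putinar's theorem nor a conic duality theorem. The main step is the Rayleigh quotient argument of linear algebra: perturbing a minimizing pseudo-moment sequence by a square $(1+th)^2$ shows that it is an eigenvector, and in $n$ variables, $n+1$ successive minimizations produce a Dirac measure.

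\begin{center}
\textbf{Keywords}
\end{center}
Generalized moment problem; Lasserre hierarchy; strong duality; Putinar's theorem; Rayleigh quotient.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let:
\begin{itemize}
\item $\bK_i \subset \R^{n_i}$, $1 \leq i \leq N$, be compact sets, and $\A$, $\B$ be at most countable index sets,
\item $\vc, \bvarphi_\alpha, \bpsi_\beta \in \R[\vx_1] \times \ldots \times \R[\vx_N]$ and $a_\alpha, b_\beta \in \R$, for $\alpha \in \A$ and $\beta \in \B$.
\end{itemize}
These data define the generalized moment problem (GMP)
\begin{equation} \label{opt:gmp}
\begin{aligned}
\op^\star := \sup \ & \int \vc \cdot d\bmu \\
\st \ & \bmu \in \cM(\bK_1)_+ \times \ldots \times \cM(\bK_N)_+ \\
& \int \bvarphi_\alpha \cdot d\bmu = a_\alpha \quad (\alpha \in \A), \qquad \int \bpsi_\beta \cdot d\bmu \leq b_\beta \quad (\beta \in \B),
\end{aligned}
\end{equation}
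in which $\cM(\bK)_+$ is the set of finite nonnegative Borel measures on $\bK$ and $\int \vc \cdot d\bmu := \sum_i \int c_i \, d\mu_i$. With $\cC(\bK)_+$ the set of nonnegative continuous functions on $\bK$, the dual problem is
\begin{equation} \label{opt:gmpd}
\begin{aligned}
\od^\star := \inf \ & \sum_{\alpha \in \A} r_\alpha a_\alpha + \sum_{\beta \in \B} y_\beta b_\beta \\
\st \ & \sum_{\alpha \in \A} r_\alpha \bvarphi_\alpha + \sum_{\beta \in \B} y_\beta \bpsi_\beta - \vc \in \cC(\bK_1)_+ \times \ldots \times \cC(\bK_N)_+ .
\end{aligned}
\end{equation}
Here and below, $r_\alpha \in \R$, $y_\beta \geq 0$, and only finitely many of these multipliers are nonzero.

\begin{ex}[Polynomial optimization]
With $N = 1$, $c = -f$ and the single constraint $\int 1 \, d\mu = 1$, one has $\op^\star = -\min_\bK f$. This is the polynomial optimization problem (POP).
\end{ex}

Lasserre introduced his hierarchy of semidefinite relaxations for the POP in \cite{pop} and for the GMP in \cite{gmp}. For the POP, Schweighofer \cite{schweighofer} showed that the relaxed solutions recover a unique minimizer in the limit, and Josz and Henrion \cite{joszdual} showed that a ball constraint closes the duality gap of every relaxation. Tacchi \cite[Theorem 4]{tacchi} proved both properties for Problem \eqref{opt:gmp}. Later works study dual attainment \cite{halaseh}, or obtain convergence rates under further hypotheses from effective forms of Putinar's Positivstellensatz \cite{gamertsfelder,schlosser}.

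This note gives a simpler proof of Tacchi's theorem, under the same three assumptions. The first one concerns the description of the supports.

\begin{asm}[Ball constraints] \label{asm:ball}
For each $i$, one has $\bK_i = \{\vx_i \in \R^{n_i} : \vg_i(\vx_i) \geq \vO\}$, where $\vg_i \in \R[\vx_i]^{m_i}$ satisfies $g_{i,1} = 1$ and $g_{i,m_i} = 1 - \|\vx_i\|^2$ (Euclidean norm).
\end{asm}

\begin{rem}[Putinar's Lemma] \label{rem:putinar}
The hard step in a convergence proof is to show that a limit of relaxed solutions comes from a measure. In \cite{tacchi} this step is a citation of Putinar's Lemma \cite[Lemma 3.2]{putinar}, whose original proof uses the spectral theorem for commuting self-adjoint operators. Other routes to it go through semiorderings \cite{jacobi}, P\'olya's theorem \cite{schweighofer}, or the Krein--Milman theorem combined with the Taylor series of $\sqrt{1-x}$ \cite{purestates}. Below, the step is proved by looking at the linear term of a nonnegative quadratic in one real variable.
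\end{rem}

\section{Notations and theorem statement}

We write $\R_d[\vx]$ for the polynomials of degree at most $d$, and $|\vk| := k_1 + \ldots + k_n$ for $\vk \in \N^n$. Put $d_{ij} := \lceil \deg g_{i,j}/2 \rceil$, let $d_0$ be the largest of the numbers $d_{ij}$ and $\lceil \deg c_i/2 \rceil$, and let $d \geq d_0$.

\begin{dfn}[Riesz functional]
Given a real sequence $\vz = (z_\vk)$, indexed by $|\vk| \leq 2d$ or by all of $\N^n$, let $\mL_\vz$ be the linear form on $\R_{2d}[\vx]$ or on $\R[\vx]$ with $\mL_\vz(\vx^\vk) = z_\vk$. For a tuple of sequences $\vz = (\vz_1,\ldots,\vz_N)$, put $\mL_\vz(\vf) := \sum_i \mL_{\vz_i}(f_i)$. Every linear form on $\cV_d := \R_{2d}[\vx_1] \times \ldots \times \R_{2d}[\vx_N]$ is of this type.
\end{dfn}

\begin{dfn}[Truncated quadratic module]
Let $\Sigma_d(\vg_i)$ be the set of finite sums of polynomials $g_{i,j} \, q^2$ with $1 \leq j \leq m_i$ and $q \in \R_{d-d_{ij}}[\vx_i]$, and let $\cQ_d := \Sigma_d(\vg_1) \times \ldots \times \Sigma_d(\vg_N) \subset \cV_d$.
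\end{dfn}

With $\A_d := \{\alpha \in \A : \bvarphi_\alpha \in \cV_d\}$ and $\B_d := \{\beta \in \B : \bpsi_\beta \in \cV_d\}$, the moment relaxation of degree $d$ is
\begin{equation} \label{opt:mom}
\begin{aligned}
\op^d := \sup \ & \mL_\vz(\vc) \\
\st \ & \mL_\vz \geq 0 \text{ on } \cQ_d \\
& \mL_\vz(\bvarphi_\alpha) = a_\alpha \quad (\alpha \in \A_d), \qquad \mL_\vz(\bpsi_\beta) \leq b_\beta \quad (\beta \in \B_d).
\end{aligned}
\end{equation}
Its unknowns are the \emph{pseudo-moments} $z_{i,\vk}$, $|\vk| \leq 2d$. The first constraint says exactly that the localizing matrices $\mathrm{M}_{d-d_{ij}}(g_{i,j} \, \vz_i)$, which represent the quadratic forms $q \mapsto \mL_{\vz_i}(g_{i,j} \, q^2)$, are positive semidefinite. The dual of \eqref{opt:mom} is the sums-of-squares (SOS) problem
\begin{equation} \label{opt:sos}
\begin{aligned}
\od^d := \inf \ & \sum_{\alpha \in \A_d} r_\alpha a_\alpha + \sum_{\beta \in \B_d} y_\beta b_\beta \\
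\st \ & \sum_{\alpha \in \A_d} r_\alpha \bvarphi_\alpha + \sum_{\beta \in \B_d} y_\beta \bpsi_\beta - \vc \in \cQ_d .
\end{aligned}
\end{equation}
The degree bound on the squares is implicit in \cite[(5)]{tacchi}; Remark \ref{rem:degree} shows that it has to be there.

\begin{asm}[Uniformly bounded mass] \label{asm:bound}
There are constants $C_1,\ldots,C_N$ such that $z_{i,\vO} \leq C_i$ whenever $d \geq d_0$ and $\vz$ is feasible for \eqref{opt:mom}.
\end{asm}

\begin{asm}[Unique optimal solution] \label{asm:unique}
Problem \eqref{opt:gmp} has exactly one optimal solution $\bmu^\star$.
\end{asm}

\begin{thm}[Convergence of the hierarchy, Tacchi \cite{tacchi}] \label{thm:main}
Let Assumptions \ref{asm:ball}, \ref{asm:bound} and \ref{asm:unique} hold. For every $d \geq d_0$, Problem \eqref{opt:mom} has an optimal solution and $\op^d = \od^d$. For any choice of optimal solutions $\vz^d$, any $i$ and any $\vk \in \N^{n_i}$,
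$$ z^d_{i,\vk} \underset{d\to\infty}{\longrightarrow} \int \vx_i^\vk \, d\mu_i^\star . $$
Moreover $\op^\star = \od^\star$, and both $\op^d$ and $\od^d$ converge to this value.
\end{thm}

\begin{rem}[Contribution w.r.t.\ \cite{tacchi} and \cite{purestates}]
The bound of Lemma \ref{lem:bound} and the final passage to the limit follow \cite{tacchi}, and are proved again here. Proposition \ref{prop:dual} is the classical separation argument of convex duality. Applied on the SOS side, it needs no closed cone, so the compact base construction of \cite{tacchi} and the results it quotes from \cite{barvinok} both disappear.

The main contribution is the use of Lemma \ref{lem:eigen} to produce the measure, which we have not seen elsewhere. Its model is the familiar proof, by Rayleigh quotients, that commuting symmetric matrices share an eigenvector. The closest earlier work is that of Burgdorf, Scheiderer and Schweighofer \cite[Theorem 4.5]{purestates}, who show that extreme positive functionals are multiplicative by reweighting them. They need weights that are not squares, hence the Taylor series. A first variation needs only squares, and no extreme points. Reweighting by squares is also a known tool for rounding SOS relaxations \cite{bks}.
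\end{rem}

\section{Proof of Theorem \ref{thm:main}}

The proof uses the following textbook facts, and no other external result.
\begin{itemize}
\item[(S)] In finite dimension, if a point $e$ lies outside a convex cone $\cE \ni 0$, closed or not, then some nonzero linear form is $\leq 0$ on $\cE$ and $\geq 0$ at $e$.
\item[(C)] A countable product of compact intervals is compact and metrizable. Spaces of sequences always carry this topology of coordinatewise convergence.
\item[(R)] For compact $\bK \subset \R^n$, polynomials are dense in $\cC(\bK)$ (Weierstrass), and every positive linear form on $\cC(\bK)$ is the integral against some $\mu \in \cM(\bK)_+$ (Riesz).
\end{itemize}
Assumption \ref{asm:ball} is in force throughout. In statements about a single set $\bK_i$ we drop the index $i$.

\begin{lem}[The mass bounds all pseudo-moments] \label{lem:bound}
If $\mL_\vz \geq 0$ on $\Sigma_d(\vg)$, then $|z_\vk| \leq z_\vO$ for all $|\vk| \leq 2d$.
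\end{lem}
\begin{proof}
For $\deg q < d$ and each variable $x_l$, one has $\mL_\vz(x_l^2 q^2) \leq \mL_\vz(\|\vx\|^2 q^2) \leq \mL_\vz(q^2)$. By induction, $z_{2\vk} \leq z_\vO$ for $|\vk| \leq d$. A multi-index of size at most $2d$ is a sum $\vk + \vl$ with $|\vk|,|\vl| \leq d$, and $\mL_\vz\big((\vx^\vk \pm \vx^\vl)^2\big) \geq 0$ gives $2|z_{\vk+\vl}| \leq z_{2\vk} + z_{2\vl} \leq 2 z_\vO$.
\end{proof}

\begin{prop}[Strong duality in the hierarchy] \label{prop:dual}
Under Assumption \ref{asm:bound}, if Problem \eqref{opt:mom} is feasible, then it has an optimal solution and $\op^d = \od^d$.
\end{prop}
\begin{proof}
The feasible set is closed, and bounded by Lemma \ref{lem:bound}, so the supremum is attained. Applying a feasible $\mL_\vz$ to the constraint of \eqref{opt:sos} gives $\op^d \leq \od^d$.

Conversely, let $t < \od^d$ be real. By definition of $\od^d$, the point $(\vc,t)$ lies outside the convex cone $\cE \subset \cV_d \times \R$ generated by
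$$ (\vO,1), \qquad (-\bsigma,0), \qquad \pm(\bvarphi_\alpha,a_\alpha), \qquad (\bpsi_\beta,b_\beta) \qquad (\bsigma \in \cQ_d, \ \alpha \in \A_d, \ \beta \in \B_d). $$
Write the form given by (S) as $(\vf,s) \mapsto \mL_\vz(\vf) - \tau s$, with $(\vz,\tau) \neq (\vO,0)$. Its signs on the generators and at $(\vc,t)$ read
$$ \tau \geq 0, \qquad \mL_\vz(\bsigma) \geq 0, \qquad \mL_\vz(\bvarphi_\alpha) = \tau a_\alpha, \qquad \mL_\vz(\bpsi_\beta) \leq \tau b_\beta, \qquad \mL_\vz(\vc) \geq \tau t. $$
If $\tau = 0$, then $\vz \neq \vO$, and adding any positive multiple of $\vz$ to a feasible point keeps it feasible, which contradicts boundedness. So $\tau > 0$, and $\vz/\tau$ is feasible with value at least $t$. Hence $\op^d \geq \od^d$.
\end{proof}

We now turn to infinite sequences. Let
$$ \cX := \big\{ \vz \in \R^{\N^n} : \mL_\vz(g_j \, q^2) \geq 0 \text{ for all } j \text{ and all } q \in \R[\vx] \big\}. $$
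For $f \in \R[\vx]$, define the sequence $f\vz$ by $\mL_{f\vz}(h) = \mL_\vz(fh)$ for all $h \in \R[\vx]$. The linear maps $\vz \mapsto f\vz$ are continuous and commute with each other. Call a set $\cY \subset \cX$ \emph{stable} if it is closed, has a nonzero element, and contains $q^2\vz$ for all $\vz \in \cY$ and $q \in \R[\vx]$. Taking $q$ constant shows that a stable set is invariant under positive scaling. The set $\cX$ is stable unless it is $\{\vO\}$.

\begin{lem}[Minimizers are eigenvectors] \label{lem:eigen}
Let $\cY$ be stable and $f \in \R[\vx]$. There is $\lambda \in \R$ such that $\mL_\vz(f - \lambda) \geq 0$ for all $\vz \in \cY$, and such that $\cY' := \{\vz \in \cY : f\vz = \lambda \vz\}$ is stable.
\end{lem}
\begin{proof}
By Lemma \ref{lem:bound} and (C), every nonzero $\vz \in \cY$ has $z_\vO > 0$, and $\{\vz \in \cY : z_\vO = 1\}$ is nonempty and compact. Let $\lambda$ be the minimum of $\mL_\vz(f)$ on this set, attained at $\vu$. Then $\mL_\vu(f-\lambda) = 0$, and by scaling $\mL_\vz(f-\lambda) \geq 0$ for all $\vz \in \cY$. For $h \in \R[\vx]$, the choice $\vz = (1+th)^2 \vu$ gives
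$$ 0 \leq 2t \, \mL_\vu\big((f-\lambda)h\big) + t^2 \, \mL_\vu\big((f-\lambda)h^2\big) \qquad \text{for all } t \in \R. $$
The coefficient of $t$ must vanish for every $h$, which means $f\vu = \lambda\vu$. So $\cY'$ contains $\vu \neq \vO$. It is closed, and $f\vz = \lambda\vz$ implies $f(q^2\vz) = \lambda \, q^2\vz$.
\end{proof}

\begin{prop}[Representing measures] \label{prop:measure}
Every $\vz \in \cX$ is the moment sequence of some $\mu \in \cM(\bK)_+$.
\end{prop}
\begin{proof}
We may suppose $\vz \neq \vO$. Let $f \in \R[\vx]$. Starting from $\cX$, apply Lemma \ref{lem:eigen} to $f, x_1, \ldots, x_n$ in turn, each time on the stable set just obtained. This yields numbers $\lambda, \xi_1, \ldots, \xi_n$ with $\mL_\vz(f) \geq \lambda z_\vO$, and the last stable set contains a sequence $\vu$ with
$$ u_\vO = 1, \qquad f\vu = \lambda\vu, \qquad x_l \vu = \xi_l \vu \quad (1 \leq l \leq n). $$
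Hence $u_\vk = \bxi^\vk$, so $\mL_\vu$ is the evaluation at $\bxi := (\xi_1,\ldots,\xi_n)$. Then $f(\bxi) = \mL_\vu(f) = \lambda$, and $\bxi \in \bK$ because $g_j(\bxi) = \mL_\vu(g_j) \geq 0$ for all $j$. Therefore
\begin{equation} \label{eq:min} \tag{$*$}
\mL_\vz(f) \geq z_\vO \min_\bK f .
\end{equation}
Applied to $\pm f$, this gives $|\mL_\vz(f)| \leq z_\vO \max_\bK |f|$. So $\mL_\vz(f)$ depends only on $f|_\bK$, and $\mL_\vz$ extends by density to $\cC(\bK)$. The extension still satisfies \eqref{eq:min}, so it is positive, and (R) provides $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The truncated moments of any $\bmu$ feasible for \eqref{opt:gmp} are feasible for \eqref{opt:mom}. So $\op^d \geq \op^\star$, and Proposition \ref{prop:dual} gives the first assertion.

Extend the optimal solutions $\vz^d$ by zeros. By Lemma \ref{lem:bound} they lie in the compact set $\prod_i [-C_i,C_i]^{\N^{n_i}}$. Let $\vz$ be an accumulation point. Each of the conditions
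$$ \mL_{\vz_i}(g_{i,j} \, q^2) \geq 0, \qquad \mL_\vz(\bvarphi_\alpha) = a_\alpha, \qquad \mL_\vz(\bpsi_\beta) \leq b_\beta, \qquad \mL_\vz(\vc) \geq \op^\star $$
is closed and is satisfied by $\vz^d$ for all large $d$, so it is satisfied by $\vz$. By Proposition \ref{prop:measure}, each $\vz_i$ is the moment sequence of a measure $\mu_i$ on $\bK_i$. The tuple $\bmu$ is then feasible and optimal for \eqref{opt:gmp}, so $\bmu = \bmu^\star$.

A sequence in a compact space with a single accumulation point converges. Thus $\vz^d$ tends to the moments of $\bmu^\star$, and $\op^d = \mL_{\vz^d}(\vc) \to \op^\star$. Finally,
$$ \op^\star \leq \od^\star \leq \od^d = \op^d \longrightarrow \op^\star , $$
where the first inequality comes from integrating the constraint of \eqref{opt:gmpd} against $\bmu^\star$, and the second from the nonnegativity of the elements of $\Sigma_d(\vg_i)$ on $\bK_i$.
\end{proof}

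\section{Discussing Assumption \ref{asm:unique} and the scope of the theorem}

Uniqueness served only to identify the accumulation points. Without it one recovers \cite[Corollary 8]{tacchi}, with the feasibility hypothesis made explicit.

\begin{cor}[Without uniqueness] \label{cor:main}
Let Assumptions \ref{asm:ball} and \ref{asm:bound} hold, and let \eqref{opt:mom} be feasible for every $d \geq d_0$. Then optimal solutions $\vz^d$ exist, any sequence of them has accumulation points, and each accumulation point consists of the moments of an optimal solution of \eqref{opt:gmp}. Moreover $\od^d = \op^d \to \op^\star = \od^\star$.
\end{cor}
\begin{proof}
The proof above applies up to the identification $\bmu = \bmu^\star$, and gives the claims on $\vz^d$. It follows that $\op^d \to \op^\star$ along a subsequence. Truncation preserves feasibility, so $\op^d$ is nonincreasing and the whole sequence converges. The final chain of inequalities holds with any optimal $\bmu$ in place of $\bmu^\star$.
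\end{proof}

To illustrate the corollary, consider the POP for a polynomial $f > 0$ on $\bK \neq \varnothing$. Then $\od^d \to -\min_\bK f < 0$, so $r + f \in \Sigma_d(\vg)$ for some $r < 0$ and some $d$, and thus $f \in \Sigma_d(\vg)$. Putinar's Positivstellensatz with a ball constraint is therefore a consequence of the proof.

\begin{rem}[The theorem contains Putinar's Lemma] \label{rem:contains}
Any proof of Theorem \ref{thm:main} also proves Proposition \ref{prop:measure}. Indeed, suppose that some $\vu \in \cX$ with $u_\vO = 1$ has no representing measure on $\bK$. Maximize $\int 1 \, d\mu$ subject to $\int 1 \, d\mu \leq 1$ and $\int (\vx^\vk - u_\vk) \, d\mu = 0$ for all $\vk$. Only $\mu = 0$ is feasible, so the three assumptions hold and $\op^\star = 0$. But the truncations of $\vu$ show that $\op^d = 1$ for all $d$, contrary to the theorem.
\end{rem}

\begin{rem}[The degree bound in the SOS problem] \label{rem:degree}
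Take the POP with $n = 1$, $f = x$ and $\vg = (1, x^3, 1-x^2)$, so that $\bK = [0,1]$, $d_0 = 2$ and $\op^\star = 0$. The measure $\frac89 \delta_{-1/2} + \frac19 \delta_1$ is supported in $[-1,1]$ and has third moment $0$. Its moments are thus feasible for $d = 2$, and $\op^2 \geq 1/3$. If squares of all degrees were allowed in \eqref{opt:sos}, the value of that problem would be $\inf_d \od^d = 0$, and the equality $\op^2 = \od^2$ would fail.
\end{rem}

\section{Conclusion}

Convergence and strong duality for the general Lasserre hierarchy follow from one separation in finite dimension, compactness, and the first variation of Lemma \ref{lem:eigen}, with the theorems of Weierstrass and Riesz supplying the measure. Several measures and inequality constraints are treated directly, and the constraint families need not be finite at any level. The argument is qualitative and gives no convergence rate; for rates, see \cite{gamertsfelder,schlosser}.

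\end{document}
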